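# Loop Formulas, Ordered Completion and Level Mappings: The Resolution Cost of Arithmetic-Free Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Completion can fail to capture the stable models of a non-tight logic program. There are three standard repairs: loop formulas, the comparison predicates of ordered completion, and level mappings. All three are correct on finite domains, and this paper asks what they cost. We consider programs whose terms are variables and whose comparisons are $=$ and $\neq$. The cost is the size of a shortest resolution refutation over $n$ elements, with levels encoded in unary.

Up to polynomial factors, level mapping is never more expensive than either of the other two repairs. Our main theorem is a converse. Take any three polynomial-time computable sequences of unsatisfiable clause sets whose refutation sizes obey these two inequalities. Then a single program has these three costs, up to polynomial factors, and has no stable model on any finite or infinite domain.

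A second theorem concerns programs without comparisons and without repeated head variables. Either the finite stable models of such a program are defined by an explicit first-order sentence without auxiliary predicates, or the program needs exponentially many loop formulas.

## 1 Introduction

Answer Set Programming (ASP) describes search problems by logic programs under the stable model semantics. Both solvers and verification tools reduce this semantics to classical logic. For tight programs, completion suffices [Clark 1978; Fages 1994]. For other programs, circular support has to be excluded, in one of three ways:

1. by loop formulas [Lin and Zhao 2004], as in conflict-driven ASP solvers [Gebser et al. 2012];
2. by predicates for a derivation order, as in ordered completion [Asuncion et al. 2012];
3. by numerical derivation levels [Ben-Eliyahu and Dechter 1994; Janhunen 2004].

Heuer [2025] develops the last two for the verification of mini-gringo programs. A typical verification task adds rules that describe a violation of the specification, and asks for a proof that no stable model remains. For example, consider

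$$\{e(X,Y)\},\qquad p(X)\leftarrow e(X,Y)\land p(Y),\qquad q\leftarrow p(X),\qquad \leftarrow \mathit{not}\ q. \tag{1}$$

This program has no stable model, as no $p$-atom can be derived. Its ordered completion nevertheless has an infinite model, in which the $p$-atoms support each other along a descending chain. Heuer observes the same effect for transitive closure. In such cases a first-order prover cannot refute the ordered completion.

We can still give each finite domain size to a solver. If the first-order completion has no model at all, this is cheap, by the easy half of the gap theorem of Riis [2001]. This paper is about the remaining programs. How expensive can they be, and which repair should the solver use?

We measure cost by resolution size, which corresponds to the best possible run of a clause-learning solver with restarts [Pipatsrisawat and Darwiche 2011]. For programs built from variables, $=$ and $\neq$, and with unary levels, the answer is Theorem 4.8. Level mapping is at least as good as the other two repairs, up to a polynomial factor. Subject to this, the three costs can be prescribed independently as the refutation sizes of any polynomial-time computable clause sets. This holds although the programs have no access to an order or to arithmetic on their domain.

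The programs in that theorem are built for the purpose. Theorem 5.2 and Corollary 5.3 complement it with a lower bound for a whole class. They apply to every program without comparisons and repeated head variables whose finite stable models are not first-order definable. With loop formulas, it takes exponential size just to verify that the stable models of such a program are minimal. With level mapping, it takes polynomial size.

Section 2 reviews the three translations and resolution. Section 3 compares them on small programs. Section 4 constructs a program that simulates arbitrary clause sets and proves the main theorem. Section 5 treats equality-free programs. Section 6 concludes with related and future work.

## 2 Review: Ground Completions and Resolution

This section fixes the language, the three clause sets, and the facts about resolution that we use.

### 2.1 Programs

**Definition 2.1 (Pure Programs).** A mini-gringo program is *pure* if its terms are variables and its comparisons are $=$ and $\neq$.

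We read a choice rule $\{H\}\leftarrow B$ as $H\leftarrow B\land \mathit{not}\ \mathit{not}\ H$. From now on, "rule" excludes constraints.

A pure program is grounded over a non-empty domain by substituting domain elements for its variables and evaluating the comparisons. Its stable models over this domain are those of the ground program. In clingo, this amounts to guarding each variable by a domain predicate given as facts. We write $[n]=\{1,\dots,n\}$.

For a ground rule $r$, let $head(r)$ be its head and $pos(r)$ the set of its unnegated body atoms. The rule is *external* for a set $U$ of atoms if $head(r)\in U$ and $pos(r)\cap U=\emptyset$. The set $U$ is *unfounded* for an interpretation $I$ if no external rule has a body that is true in $I$.

**Lemma 2.2** [Fages 1994; Lee 2005; Heuer 2025]**.** Let $I$ satisfy all ground rules and constraints. The following are equivalent:

1. $I$ is stable;
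2. every atom of $I$ has a finite derivation by rules whose bodies are true in $I$;
3. no set that is unfounded for $I$ contains an atom of $I$.

### 2.2 Three Clause Sets

Let $\Pi$ be a pure program, grounded over $[n]$, and let $N$ be the number of ground atoms.

**Definition 2.3 (Ground Completions).** The set $Comp_n(\Pi)$ has a variable for each atom $a$ and a variable $b_r$ for each ground rule $r$. It contains the clauses for the equivalence of $b_r$ with the body of $r$, one clause for each ground constraint, and

$$\lnot b_r\lor head(r),\qquad \lnot a\lor\bigvee_{head(r)=a}b_r .$$

The set $LF_n(\Pi)$ adds, for every set $U$ of atoms and every $a\in U$, the *loop clause* $(U,a)$:

$$\lnot a\lor\bigvee_{r\text{ external for }U}b_r .$$

The other two sets use variables $u_r$ ("$r$ is used") and $o_{a'a}$ ("$a'$ is derived before $a$"). Both add to $Comp_n(\Pi)$ the *support clauses*

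$$\lnot a\lor\bigvee_{head(r)=a}u_r,\qquad \lnot u_r\lor b_r,\qquad \lnot u_r\lor o_{a',head(r)}\quad(a'\in pos(r)).$$

The ordered completion $OC_n(\Pi)$ further contains the irreflexivity and transitivity clauses for $o$.

The completion with level mapping $LM_n(\Pi)$ instead has variables $\ell_{a,j}$ for $0\le j\le N$ ("the level of $a$ is at most $j$") and the *level clauses*

$$\lnot\ell_{a,0},\qquad \ell_{a,N},\qquad \lnot\ell_{a,j}\lor\ell_{a,j+1},$$
$$\lnot o_{a'a}\lor\lnot\ell_{a,j+1}\lor\ell_{a',j},\qquad o_{a'a}\lor\lnot\ell_{a',j}\lor\ell_{a,j}.$$

Any choice of levels in $[N]$ satisfies the level clauses, if $o$ is read as "has a smaller level than". By Lemma 2.2, each of the three sets describes exactly the stable models over $[n]$.

### 2.3 Resolution

A *derivation* from a clause set $\Phi$ is a sequence of clauses. Each of them is a superset of a clause of $\Phi$, of an earlier clause, or of a resolvent of two earlier clauses. A *refutation* ends in the empty clause. We write $Res(\Phi)$ for the least number of clauses in a refutation, and set $Res(\Phi)=\infty$ if $\Phi$ is satisfiable. We use four standard facts.

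- **(R1)** Substitute literals and truth values for variables. If every clause of $\Phi$ becomes true, tautological, or a superset of a clause of $\Psi$, then every refutation of $\Phi$ becomes one of $\Psi$ after the true and tautological clauses are dropped.
- **(R2)** If $\Phi$ has a refutation of size $s$ under the assumption of some consistent literals, then the disjunction of their negations has a derivation of size at most $s+1$. A conflict found by unit propagation gives a refutation of size linear in the number of variables.
- **(R3)** If $\Phi$ and $\Psi$ share no variable, then $Res(\Phi\cup\Psi)=\min(Res(\Phi),Res(\Psi))$.
- **(R4)** An unsatisfiable set with $v$ variables has a refutation of size at most $2^{v+1}$.

**Definition 2.4 (Costs).** For a pure program $\Pi$ without finite stable models, let

$$\mathrm{lf}_\Pi(n)=Res(LF_n(\Pi)),\quad \mathrm{oc}_\Pi(n)=Res(OC_n(\Pi)),\quad \mathrm{lm}_\Pi(n)=Res(LM_n(\Pi)).$$

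We write $f\lesssim g$ if there is a $d$ with $f(n)\le n^d g(n)$ for all $n\ge2$. We write $f\approx g$ if $f\lesssim g\lesssim f$.

**Definition 2.5 (Uniform Functions).** A *uniform family* is a sequence $F=(F_n)_{n\geq 2}$ of unsatisfiable clause sets such that $F_n$ is computable in time polynomial in $n$. We then call $n\mapsto Res(F_n)$ a *uniform function*.

Note that $\mathrm{oc}_\Pi$ and $\mathrm{lm}_\Pi$ are uniform functions.

## 3 Comparing the Completions

We first show that level mapping simulates the other two translations. We then show that neither of those two simulates the other.

### 3.1 Simulation by Level Mapping

**Lemma 3.1.** For a pure program $\Pi$, every clause of $LF_n(\Pi)$ and of $OC_n(\Pi)$ has a derivation from $LM_n(\Pi)$ of size polynomial in $n$. Hence, if $\Pi$ has no finite stable model, then $\mathrm{lm}_\Pi\lesssim\mathrm{lf}_\Pi$ and $\mathrm{lm}_\Pi\lesssim\mathrm{oc}_\Pi$.

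*Proof.* Assuming $o_{aa}$, unit propagation leads from $\ell_{a,N}$ down to $\ell_{a,0}$, which is a conflict. Assuming $o_{aa'}$, $o_{a'a''}$ and $\lnot o_{aa''}$, we have the propagations

$$\ell_{a'',j+1}\to\ell_{a',j}\to\ell_{a',j+1}\to\ell_{a,j}\to\ell_{a'',j},$$

and again reach a conflict. By (R2), this yields irreflexivity and transitivity.

For the loop clauses of $U$, assume $\lnot b_r$ for all external $r$. We derive $\lnot a\lor\lnot\ell_{a,j}$ for all $a\in U$ by induction on $j$. The case $j=0$ follows from a level clause.

For the step, assume $a$, $\ell_{a,j+1}$ and $u_r$, where $head(r)=a$. If $r$ is external, we have a conflict. Otherwise there is an $a'\in pos(r)\cap U$. Propagation gives $a'$, $o_{a'a}$ and $\ell_{a',j}$, in conflict with a clause derived before. Resolving on all $u_r$ in the support clause of $a$ finishes the step. For $j=N$ we obtain $\lnot a$. ∎

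### 3.2 A Program That Is Hard for Loop Formulas

Fix $c\geq1$, and let $\mathbf X,\mathbf Y$ be disjoint $c$-tuples of distinct variables. We call the elements of $[n]^c$ *nodes*. Let $Star_c$ be the program

$$\{e(\mathbf X)\},\quad q\leftarrow p(\mathbf X)\land e(\mathbf X),\quad p(\mathbf X)\leftarrow q,\quad p(\mathbf X)\leftarrow \mathit{not}\ e(\mathbf X),\quad \leftarrow \mathit{not}\ q .$$

It has no stable model on any domain. A derivation of $q$ needs some $p(x)$ with $e(x)$ true, and this atom needs $q$.

**Lemma 3.2.** For $Star_c$, the cost $\mathrm{oc}$ is polynomial and $\mathrm{lf}(n)\ge2^{n^c}-1$.

*Proof.* Assume $u_r$ for the rule $q\leftarrow p(x)\land e(x)$. Propagation gives $p(x)$, $e(x)$, $o_{p(x),q}$ and $\lnot o_{q,p(x)}$. Neither rule for $p(x)$ can then be used, which is a conflict. Doing this for all $x$ refutes the support clause of $q$.

For a non-empty set $S$ of nodes, let $I_S$ consist of $q$, all $p$-atoms, and the atoms $e(x)$ with $x\in S$. It satisfies the completion, so a refutation must use a loop clause $(U,a)$ that $I_S$ violates.

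Since $U$ is unfounded, it contains no true $e$-atom and no $p(x)$ with $x\notin S$. If it contains a $p$-atom, it contains $q$. As $a$ is true, it follows that $q\in U$, and therefore $p(x)\in U$ for every $x\in S$. Thus $U$ determines $S$, and each $S$ needs its own clause. ∎

### 3.3 A Program That Is Hard for Ordered Completion

Let $Chain_c$ be program (1) with $\mathbf X,\mathbf Y$ in place of $X,Y$.

**Lemma 3.3.** For $Chain_c$, the cost $\mathrm{lf}$ is polynomial and $\mathrm{oc}(n)\geq2^{\Omega(n^c)}$.

Intuitively, a refutation has to find the least *true* $p$-atom, while the order also compares the false ones. The proof adapts the restriction method of Dantchev and Martin [2014] and the width argument of Bonet and Galesi [2001].

*Proof.* The set of all $p$-atoms has no external rule. Its loop clauses are the units $\lnot p(x)$, which gives the upper bound.

For the lower bound, we first simplify $OC_n$ by (R1). Replace $e(x,y)$ by a variable $s_{xy}$. Do the same with the variables $b_r,u_r$ of its choice rule and of the rule $p(x)\leftarrow e(x,y)\land p(y)$. Make $q$ true, and replace the variables $b_r,u_r$ of $q\leftarrow p(x)$ by $p(x)$. Put the $e$-atoms, mutually incomparable, below the $p$-atoms, and put $q$ above both. Writing $o_{xy}$ for $o_{p(x),p(y)}$, we are left with irreflexivity, transitivity, and

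$$\bigvee_x p(x),\quad \lnot p(x)\lor\bigvee_y s_{xy},\quad \lnot s_{xy}\lor p(x),\quad \lnot s_{xy}\lor p(y),\quad \lnot s_{xy}\lor o_{yx}.$$

Let $m=n^c$ be large, and suppose that these clauses have a refutation of size less than $\frac14(3/2)^{m/24}$.

*A random restriction.* Give each node an independent uniform type $\tau(x)\in\{0,1,2\}$, and let $M$ be the set of nodes of type 1. Make $p(x)$ true iff $\tau(x)>0$. Leave $o_{xy}$ and $s_{xy}$ unassigned if $x,y$ are distinct nodes of $M$. In all other cases, make $o_{xy}$ true iff $\tau(x)<\tau(y)$, and $s_{xy}$ true iff $\tau(x)=2$ and $\tau(y)=1$.

If $M\ne\emptyset$, the remaining clauses are

- (a) the clauses saying that $o$ is a strict partial order on $M$ and that $s_{xy}$ implies $o_{yx}$;
- (b) for each $x\in M$, the clause $E_x=\bigvee_{y\in M\setminus\{x\}}s_{xy}$.

Call $x\in M$ *busy* in a clause $E$ if $E$ contains a literal of $o_{xy}$, $o_{yx}$ or $s_{xy}$ for some $y\in M\setminus\{x\}$. We call $y$ a partner of $x$. Given that $y$ has type 1, each such literal would be made true by one of the types 0 and 2 for $x$.

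Reveal the types in a fixed order. Whenever the next node has such a literal with an already revealed node of type 1, the clause becomes true with probability at least $1/3$. At least half of the busy nodes have an earlier partner in this order or in its reverse. Hence $E$ is unsatisfied and has at least $m/12$ busy nodes with probability at most $2(2/3)^{m/24}$.

Also, $|M|\ge m/4$ with probability at least $1/2$. We can therefore fix $\tau$ so that $|M|\geq m/4$ and every clause of the restricted refutation has fewer than $|M|/3$ busy nodes.

*A clause with many busy nodes.* Let $\mu(E)$ be the least size of a set $X\subseteq M$ such that (a) and the clauses $E_x$ with $x\in X$ imply $E$. This measure is at most 1 on the given clauses and is subadditive under resolution. On the empty clause it is $|M|$, because any node outside $X$ can be placed first and support all others. So some clause $E$ of the refutation has $|M|/3<\mu(E)\le2|M|/3$.

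Take a smallest set $X$ for $E$. There are nodes $x\in X$ and $y\in M\setminus X$ that are not busy in $E$. By minimality, some assignment satisfies (a) and all $E_z$ with $z\in X\setminus\{x\}$, and falsifies $E$. Change it by putting $y$ below all other nodes, making every $s_{yz}$ false, and making $s_{xy}$ true.

No variable of $E$ changes. The new assignment satisfies (a) and all $E_z$ with $z\in X$. This contradicts the choice of $X$. ∎

**Remark 3.4.** This particular weakness can be removed. Add to $OC_n$ the clauses $\lnot o_{aa'}\lor a$, which exclude no stable model. Every loop clause then has a polynomial derivation, by the argument of Stålmarck [1996].

To see this, let $U=\{a_1,\dots,a_t\}$ and assume that the external bodies are false. Derive $\lnot a\lor\bigvee_{i\le j}o_{a_ia}$ for all $a\in U$ and $j=t,\dots,0$. The case $j=t$ follows from the support clauses. If the clause for $j-1$ and $a$ is false, propagation gives $o_{a_ja}$ and $a_j$. Transitivity and irreflexivity then falsify the clause for $j$ and $a_j$.

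In the rest of the paper, $OC_n$ is the unamended translation.

## 4 Simulating Arbitrary Clause Sets

Fix a uniform family $F$. We construct a pure program all of whose three costs are $Res(F_n)$, up to a polynomial factor. Combining this program with those of Section 3 gives the main theorem.

To compute $F_n$, a program needs an order on its domain. If it simply guessed one, a refutation would have to deal with all $n!$ guesses. Our program instead claims to have a supply of partial orderings, each of which can be extended by *any* missing element. A refutation can then ask for the ordering $1,2,\dots,n$.

On a large finite domain this supply cannot exist, for counting reasons. The main work is to show that resolution gains nothing from this, nor from the availability of the other orderings.

### 4.1 Definition of the Simulator

We first bring $F_n$ into a convenient form. Choose $k\geq1$ such that $F_n$ has at most $n^k$ clauses and at most $n^k/2$ variables for $n\ge2$. Number the clauses by all tuples $K\in[n]^k$, with repetitions. Number the literals by distinct tuples $L\in[n]^k$.

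We say that $(K,L)$ *clashes* with $(K',L')$ if $L$ is not a literal of clause $K$, or if $L$ and $L'$ are complementary literals. For $n=1$, the only pair clashes with itself. Let $\hat F_n$ consist of

$$\bigvee_L t_{K,L}\ \text{ for each }K,\qquad \lnot t_{K,L}\lor\lnot t_{K',L'}\ \text{ for each clash.}$$

**Lemma 4.1.** Every $\hat F_n$ is unsatisfiable, and $Res(\hat F_n)\approx Res(F_n)$.

*Proof.* The case $n=1$ is clear. For $n\geq2$, replace $t_{K,L}$ by the literal $L$ if it belongs to $K$, and by false otherwise. By (R1), $Res(F_n)\le Res(\hat F_n)$.

Conversely, translate each clause $E$ of a refutation of $F_n$ to $\hat E=\bigvee_{L\in E}\bigvee_K t_{K,L}$. If $E$ contains the clause $K$, then $\hat E$ follows from $\bigvee_Lt_{K,L}$ and the units $\lnot t_{K,L}$ for $L\notin K$.

Suppose that $E$ contains the resolvent of $E_1\ni x$ and $E_2\ni\lnot x$. Assume that $\hat E$ is false. For each $K$, the further assumption $t_{K,x}$ falsifies $\hat E_2$ by propagation. So we derive all $\lnot t_{K,x}$, and these falsify $\hat E_1$. Each step has polynomial size. ∎

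We use the theorem that Datalog, with negation on input predicates only, expresses all polynomial-time queries on structures with a successor relation and its endpoints [Papadimitriou 1985; Abiteboul et al. 1995, Section 17.4]. In our case the only inputs are $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$. Their complements, and inequality, are positively definable from the transitive closure of $\mathit{next}$.

Hence there is a program $\Delta$, without negation, comparisons or constants, with the following property. From the facts $\mathit{first}(1)$, $\mathit{last}(n)$ and $\mathit{next}(i,i+1)$, it computes the clash relation in a predicate $\mathit{clash}$. The three input predicates do not occur in its heads. The program $\Delta$ can be computed from a machine for $F$ with an explicit polynomial time bound.

Let $c=2k+3$. We call $c$-tuples of domain elements *names*. Below, $C,C'$ stand for $c$-tuples of variables, $K,L,K',L'$ for $k$-tuples, and $X,Y,Z$ for single variables. We write $B\Rightarrow H$ for the constraint that forbids $B$ together with the opposite of $H$.

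**Definition 4.2 (Simulator).** The program $Sim_F$ has unconditional choice rules for

$$\mathit{root}(C),\ \mathit{cell}(C),\ \mathit{done}(C),\ \mathit{has}(C,X),\ \mathit{step}(C,Z,C'),\ \mathit{pick}(C,K,L),$$

and for every predicate of $\Delta$ with an additional first argument $C$. We call these atoms *choice atoms*. The *derived atoms* are the heads of the rules

$$\begin{aligned}
\mathit{start}&\leftarrow \mathit{root}(C), & \mathit{sat}(C,K)&\leftarrow \mathit{pick}(C,K,L),\\
\mathit{ext}(C,Z)&\leftarrow \mathit{has}(C,Z), & \mathit{ext}(C,Z)&\leftarrow \mathit{step}(C,Z,C'),\\
\mathit{good}(C)&\leftarrow \mathit{done}(C), & \mathit{good}(C)&\leftarrow \mathit{step}(C,Z,C')\land \mathit{good}(C').
\end{aligned}$$

Constraints require all derived atoms to be true. There are three further groups of constraints.

*Root constraints:*

$$\mathit{root}(C)\Rightarrow \mathit{cell}(C),\qquad \mathit{root}(C)\Rightarrow\lnot \mathit{has}(C,X).$$

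*Step constraints*, where $\Gamma$ is $\mathit{cell}(C)\land \mathit{step}(C,Z,C')$:

$$\begin{aligned}
\Gamma&\Rightarrow \mathit{cell}(C'), & \Gamma&\Rightarrow \mathit{last}(C',Z),\\
\Gamma&\Rightarrow\lnot \mathit{has}(C,Z), & \Gamma\land \mathit{root}(C)&\Rightarrow \mathit{first}(C',Z),\\
\Gamma&\Rightarrow \mathit{has}(C',Z), & \Gamma\land \mathit{first}(C,X)&\Rightarrow \mathit{first}(C',X),\\
\Gamma\land \mathit{has}(C,X)&\Rightarrow \mathit{has}(C',X), & \Gamma\land \mathit{last}(C,X)&\Rightarrow \mathit{next}(C',X,Z),\\
\Gamma\land \mathit{has}(C',X)\land X\ne Z&\Rightarrow \mathit{has}(C,X), & \Gamma\land \mathit{next}(C,X,Y)&\Rightarrow \mathit{next}(C',X,Y).
\end{aligned}$$

*Final constraints*, where $\Theta$ is $\mathit{cell}(C)\land \mathit{done}(C)$:

$$\Theta\Rightarrow \mathit{has}(C,X),\qquad \Theta\land B^C\Rightarrow H^C\ \text{ for each rule }H\leftarrow B\text{ of }\Delta,$$
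$$\leftarrow\Theta\land \mathit{clash}(C,K,L,K',L')\land \mathit{pick}(C,K,L)\land \mathit{pick}(C,K',L').$$

The superscript $C$ inserts the additional argument.

The recursion in $\mathit{good}$ is the only positive recursion. Its purpose is to exclude infinite stable models.

**Lemma 4.3.** $Sim_F$ has no stable model on any domain.

*Proof.* In a stable model, some $C_0$ is a root. A finite derivation of $\mathit{good}(C_0)$ gives true atoms $\mathit{step}(C_{i-1},z_i,C_i)$ for $i=1,\dots,m$, and $\mathit{done}(C_m)$.

By the root and step constraints, all $C_i$ are cells, the $z_i$ are distinct, and $\mathit{has}(C_m,x)$ holds exactly for $x\in\{z_1,\dots,z_m\}$. By the final constraints, this set is the whole domain.

At $C_m$, the predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ contain the successor structure $z_1,\dots,z_m$. So $\mathit{clash}$ contains the corresponding copy of the clash relation. The $\mathit{pick}$ atoms of $C_m$ then satisfy a copy of $\hat F_m$, which is impossible. ∎

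### 4.2 The Upper Bound

Let $\Phi_n$ consist of the clauses of the root, step and final constraints, together with the *demand clauses*

$$\bigvee_C \mathit{root}(C),\qquad \bigvee_L \mathit{pick}(C,K,L),$$
$$\mathit{has}(C,z)\lor\bigvee_{C'}\mathit{step}(C,z,C'),\qquad \mathit{done}(C)\lor\bigvee_{z,C'}\mathit{step}(C,z,C').$$

There is one demand clause for each derived atom, and it has a polynomial derivation from $Comp_n(Sim_F)$.

**Lemma 4.4.** $Res(\Phi_n)\lesssim Res(\hat F_n)$.

*Proof.* For a name $C$ and $0\le j\le n$, let $T_j(C)$ be the conjunction of

- $\mathit{cell}(C)$, the atoms $\mathit{has}(C,x)$ for $x\le j$, and the literals $\lnot \mathit{has}(C,x)$ for $x>j$;
- $\mathit{root}(C)$, if $j=0$;
- $\mathit{first}(C,1)$, $\mathit{last}(C,j)$ and all $\mathit{next}(C,x,x+1)$ with $x<j$, if $j>0$.

We derive the clauses $\lnot T_j(C)$ for $j=n,\dots,0$.

Assume $T_n(C)$. Propagation makes all steps from $C$ false, and hence makes $\mathit{done}(C)$ true. It then derives the least model of $\Delta$ at $C$. What remains includes a copy of $\hat F_n$ on the $\mathit{pick}$ atoms of $C$, which we refute.

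For $j<n$, the assumptions $T_j(C)$ and $\mathit{step}(C,j+1,C')$ propagate to $T_{j+1}(C')$, and thus to a conflict. So we derive $\lnot T_j(C)\lor\lnot \mathit{step}(C,j+1,C')$ for every $C'$. The demand clause of $\mathit{ext}(C,j+1)$ then gives $\lnot T_j(C)$.

Finally, $\mathit{root}(C)$ propagates to $T_0(C)$, so we can refute the demand clause of $\mathit{start}$. We have used $n^c$ refutations of $\hat F_n$ and polynomially many other clauses. ∎

### 4.3 The Lower Bound

Let $n$ be large. Divide the names into layers $0,\dots,n$. Layer 0 is a single name $C_0$, and every other layer has at least $n^{c-1}-1$ names. Let $\Psi_n$ result from $\Phi_n$ by fixing the following values:

- $\mathit{root}(C)$ is true iff $C=C_0$;
- $\mathit{done}(C)$ is true iff $C$ is in layer $n$;
- $\mathit{has}(C,x)$ is true if $C$ is in layer $n$;
- $\mathit{step}(C,z,C')$ is false unless $C'$ is in the layer after that of $C$.

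With these values the recursion is acyclic, and the three translations add nothing to $\Psi_n$.

**Lemma 4.5.** There is a substitution as in (R1) that takes each of $LF_n(Sim_F)$, $OC_n(Sim_F)$ and $LM_n(Sim_F)$ to $\Psi_n$. It assigns the variables $o$ and $\ell$ according to fixed levels.

*Proof.* Fix the values above and make all derived atoms true. The body of each rule $r$ contains exactly one choice atom. Replace $b_r$ and $u_r$ by this atom, or by its value if it is fixed.

Give level 1 to the choice atoms and level 2 to $\mathit{start}$. Give level $n-j+2$ to the derived atoms whose name is in layer $j$. If the choice atom of $r$ is not fixed to false, then all of $pos(r)$ lies below $head(r)$. So the order and level clauses become true. Each completion or support clause becomes true, tautological, or a clause of $\Psi_n$.

It remains to consider a loop clause $(U,a)$. If $a$ is a choice atom, then its choice rule is external, and the clause becomes true or tautological.

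Otherwise let $a'$ be a derived atom of least level in $U$. Consider a rule for $a'$ whose choice atom $e$ is not fixed to false. If $e\notin U$, this rule is external. If $e\in U$, the choice rule of $e$ is external. In both cases the image of $e$ occurs in the substituted clause. So this clause is true or contains the demand clause of $a'$. ∎

**Lemma 4.6.** For large $n$, we have $Res(\hat F_n)\le n^c\,Res(\Psi_n)$.

The proof has two parts. A random restriction ensures that each clause talks about few names. An adversary can then pretend that the supply of orderings exists. The only way to defeat this adversary is to refute $\hat F_n$ under one of the orderings.

*Proof.* Take a refutation of $\Psi_n$ of size $s$. By (R4), we may assume $s\le2^{n^{2k}+1}$, since otherwise the claim holds. The *variables of* a name $C$ are the variables of $\Psi_n$ with first argument $C$, except for $\mathit{cell}(C)$. A clause *mentions* $C$ if it contains one of them.

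*The restriction.* Declare each name other than $C_0$ *dead*, independently with probability $1/2$. All other names are *live*. Make $\mathit{cell}(C)$ true iff $C$ is live. For each dead name $C$, assign all its variables, using independent choices as follows.

- For each $K$, the true atoms $\mathit{pick}(C,K,L)$ form a uniformly random non-empty set.
- If $C$ is not in layer $n$, then for each $z$ the true steps $\mathit{step}(C,z,C')$ into the next layer form a uniformly random non-empty set.
- All other variables of $C$ are uniformly random.

Call this restriction $\rho$. It satisfies all constraints and demand clauses whose name $C$ is dead.

Each literal of a variable of $C\ne C_0$ becomes true with probability at least $1/6$, independently for different names. Let $w=\lceil\log_{6/5}(4s)\rceil=O(n^{2k})$. With probability at least $3/4$, every clause of the refutation that mentions more than $w$ names is satisfied.

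Each of the layers $1,\dots,n$ has at least $n^{2k+2}-1$ names. By Chernoff's bound, with probability at least $3/4$ each of them has more than $(n+1)(w+1)$ live names. Fix a $\rho$ with both properties.

*Projections.* For a clause $E$ and a name $C$, let $E|_C$ consist of the $\mathit{pick}$ literals of $C$ in $E$, with $\mathit{pick}(C,K,L)$ renamed to $t_{K,L}$. Let $\mathcal K$ be the set of all projections of clauses of the refutation. Then $|\mathcal K|\le n^cs$, and $\mathcal K$ contains the empty clause.

For a permutation $\sigma$ of $[n]$, let $\hat F_n^\sigma$ be the image of $\hat F_n$ under $\sigma$. Call a clause of $\mathcal K$ *$\sigma$-derivable* if it has a derivation from $\hat F_n^\sigma$ that consists of clauses of $\mathcal K$.

If the empty clause is $\sigma$-derivable for some $\sigma$, then $Res(\hat F_n)\le|\mathcal K|$ and we are done. Suppose that this holds for no $\sigma$.

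*States.* A *state* consists of

- a set $\mathcal X$ of live names;
- a *label* $\sigma(C)$ for each $C\in\mathcal X$, which is a sequence of distinct elements of $[n]$ whose length is the layer of $C$;
- for each $C\in\mathcal X$ and each $z$ not in $\sigma(C)$, a live *successor* in the next layer, whose label is $\sigma(C)$ followed by $z$.

Only the members of $\mathcal X$ and their successors are labelled, and each of them has one label. Labels in layer $n$ are permutations.

A state assigns values to the variables of each $C\in\mathcal X$:

- $\mathit{has}$, $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ describe the sequence $\sigma(C)$;
- $\mathit{step}(C,z,C')$ is true iff $C'$ is the successor for $z$;
- below layer $n$, the other predicates of $\Delta$ are false and all $\mathit{pick}$ atoms are true;
- in layer $n$, the other predicates of $\Delta$ follow its least model, and the $\mathit{pick}$ atoms are left unassigned.

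We can always remove a name from $\mathcal X$. If $|\mathcal X|\le w$, we can also add any live name. It keeps its label if it has one, and otherwise gets an arbitrary label of the right length. Its successors are chosen among the unlabelled live names, of which there are enough. Neither operation changes the values for other members of $\mathcal X$.

*The walk.* We walk backwards through the refutation. At the current clause $E$ we keep a state such that

1. $\mathcal X$ is the set of live names mentioned by $E$;
2. no literal of $E$ is true under $\rho$ or under the state;
3. for each $C\in\mathcal X$ in layer $n$, the clause $E|_C$ is not $\sigma(C)$-derivable.

By the choice of $\rho$, these conditions imply $|\mathcal X|\le w$. They hold at the empty clause, with $\mathcal X=\emptyset$.

If $E$ contains an earlier clause, move there and remove the names that are no longer mentioned. Condition 3 is preserved, since a superset in $\mathcal K$ of a $\sigma$-derivable clause is $\sigma$-derivable.

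Now let $E$ contain the resolvent of $E_1$ and $E_2$ on a variable $v$. If $v$ is a variable of a live name outside $\mathcal X$, add this name. Conditions 2 and 3 persist, because $E$ does not mention the name and the empty clause is not derivable.

If $v$ now has a value under $\rho$ or the state, move to the premise whose literal of $v$ is false. Otherwise $v$ is a $\mathit{pick}$ atom of some $C\in\mathcal X$ in layer $n$. Then $E|_C$ contains the resolvent of $E_1|_C$ and $E_2|_C$. So one of these two is not $\sigma(C)$-derivable, and we move to that premise.

In both cases, all other projections in condition 3 can only shrink. Removing the names that are no longer mentioned restores the three conditions.

*The end of the walk.* We reach a clause $E$ that contains a clause $E_0$ of $\Psi_n$. Since $\rho$ does not satisfy $E_0$, its name $C$ is live. We go through the possibilities for $E_0$.

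- *A root constraint, a demand clause below layer $n$, or a rule of $\Delta$ in layer $n$.* It is true under $\rho$ and the state, against condition 2.
- *A step constraint.* By condition 2, $\mathit{step}(C,z,C')$ is true. So $C'$ is live, and its label is $\sigma(C)$ followed by $z$. All atoms of $C$ and $C'$ in the constraint have the values prescribed by these labels. The constraint is therefore true, against condition 2.
- *A clash constraint, or the demand clause of $\mathit{sat}(C,K)$, in layer $n$.* In the first case, the $\mathit{clash}$ atom is true by condition 2. In both cases $E_0|_C$ is a clause of $\hat F_n^{\sigma(C)}$, against condition 3.

All remaining clauses of $\Phi_n$ were satisfied when we formed $\Psi_n$. We have reached a contradiction. ∎

Lemmata 4.1 and 4.3 to 4.6 together give the following result.

**Theorem 4.7 (Simulation).** For every uniform family $F$, the pure program $Sim_F$ has no stable model on any domain. Each of its three costs is $\approx Res(F_n)$, and so is $Res(\Phi_n)$.

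### 4.4 The Cost Theorem

We can now state the main theorem. The idea is to run a simulator next to a program from Section 3. One translation refutes that program quickly and so avoids the simulator. The other translation has to pay for the simulator.

**Theorem 4.8 (Costs of Pure Programs).** Let $f,g,h$ be uniform functions. The following are equivalent:

1. $h\lesssim f$ and $h\lesssim g$;
2. there is a pure program $\Pi$, without stable models on any finite or infinite domain, such that

$$\mathrm{lf}_\Pi\approx f,\qquad \mathrm{oc}_\Pi\approx g,\qquad \mathrm{lm}_\Pi\approx h .$$

*Proof.* Lemma 3.1 shows that 2 implies 1. For the converse, let $F,G,H$ be any uniform families with refutation sizes $f,g,h$. We construct a program with

$$\mathrm{lf}_\Pi\approx f+h,\qquad \mathrm{oc}_\Pi\approx g+h,\qquad \mathrm{lm}_\Pi\approx h. \tag{2}$$

Under condition 1, this is the claim.

Using (R4), choose $d$ such that $f$ and $g$ are $2^{o(n^d)}$. Take five modules with disjoint predicates, arranged in three groups:

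$$(Sim_F,\ Star_d),\qquad (Sim_G,\ Chain_d),\qquad (Sim_H).$$

Add choice rules for new atoms $on_1,on_2,on_3$, and a constraint that one of them is true. Add $on_i$ to the body of each constraint in group $i$. Call the result $\Pi$.

A stable model of $\Pi$ with $on_i$ true would restrict to a stable model of each module in group $i$. So $\Pi$ has no stable model. Note that each module does have a stable model once its constraints are deleted: make all choice atoms false and close under the rules.

*Upper bounds.* It suffices to refute one module of each group under the assumption $on_i$. With loop clauses, refute $Sim_F$, $Chain_d$ and $Sim_H$. With ordered completion, refute $Star_d$, $Sim_G$ and $Sim_H$. With level mapping, Lemma 3.1 lets us refute both $Star_d$ and $Chain_d$ in polynomial size, and only $Sim_H$ remains.

*Lower bounds for $\mathrm{lf}$ and $\mathrm{oc}$.* Make exactly one atom $on_i$ true, and assign the variables of the three new choice rules accordingly.

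A loop clause $(U,a)$ contains the loop clause obtained by restricting $U$ to the module of $a$. It is satisfied if $a$ is one of the three new atoms. In $OC_n$, make an order variable false unless both of its atoms lie in the same module. This satisfies all transitivity clauses that do not lie within one module.

In both cases, (R1) leaves five clause sets with disjoint variables. Those outside group $i$ are satisfiable. By (R3), the cost of $\Pi$ is at least the least cost of a module in group $i$.

For large $n$, Theorem 4.7 and Lemma 3.2 now give $f\lesssim\mathrm{lf}_\Pi$ from $i=1$. Theorem 4.7 and Lemma 3.3 give $g\lesssim\mathrm{oc}_\Pi$ from $i=2$. From $i=3$ we get the lower bound $h$ for both.

*Lower bound for $\mathrm{lm}$.* Make only $on_3$ true. For the four modules that are switched off, fix a stable model of their rules together with a derivation. This determines their variables $b_r$ and $u_r$, and levels in $[N]$ for their true atoms. Give level 1 to their false atoms and to the three new atoms.

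Apply Lemma 4.5 to $Sim_H$. Every atom now has a fixed level, and we assign all variables $o$ and $\ell$ accordingly. What remains is the set $\Psi_n$ for $H$. Lemmata 4.1 and 4.6 give $h\lesssim\mathrm{lm}_\Pi$. ∎

**Example 4.9.** The pigeonhole clauses for $m+1$ pigeons and $m$ holes have refutation size $2^{\Theta(m)}$ [Haken 1985; Buss and Pitassi 1998]. By (2), there is a pure program without stable models whose costs are

$$\mathrm{lf}=2^{\Theta(\sqrt n)},\qquad \mathrm{oc}=2^{\Theta(n^3)},\qquad \mathrm{lm}=n^{\Theta(\log\log n)}.$$

There is also one for which loop formulas are polynomial at prime $n$ and exponential elsewhere, while ordered completion behaves the other way round.

The choice between these two translations cannot be automated.

**Corollary 4.10.** Consider the pure programs without stable models for which one of $\mathrm{lf}$ and $\mathrm{oc}$ is polynomial and the other is $2^{\Omega(n)}$. No algorithm determines, for each such program, which of the two is polynomial.

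*Proof.* Fix a Turing machine. If it halts within $n$ steps, let $F_n$ be the pigeonhole clauses for $n$ holes and let $G_n$ be a trivial contradiction. Otherwise exchange the two. Let $H_n$ be trivial. The program in (2) can be computed from the machine, and its cost $\mathrm{oc}$ is polynomial iff the machine halts. ∎

## 5 Equality-Free Programs

We now ask how common the behaviour of $Star_c$ is. For programs that do not use equality, we show that exponentially many loop clauses are needed unless a small, explicit set of them suffices.

### 5.1 Cylindrical Loop Clauses

A pure program is *equality-free* if it has no comparisons and no variable occurs twice in a head. An example is the transitive closure program

$$\{e(X,Y)\},\qquad t(X,Y)\leftarrow e(X,Y),\qquad t(X,Y)\leftarrow e(X,Z)\land t(Z,Y). \tag{3}$$

A model of the completion is *spurious* if it is not stable.

**Definition 5.1 (Cylindrical Loop Clauses).** A *pattern for* a ground atom $a$ is an atom whose arguments are variables or elements occurring in $a$. A loop clause $(U,a)$ is *cylindrical* if $U$ is the set of all ground instances of some set of patterns for $a$.

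Up to renaming of variables, the number of patterns for $a$ is bounded by a constant $P$ that depends only on the program. If $k$ is the maximal arity, there are thus $O(n^k)$ cylindrical loop clauses.

Membership in each of these sets $U$ can be expressed by equalities with the arguments of $a$ and among the arguments of the member. So one first-order sentence, using only equality and the predicates of the program, says that all cylindrical loop clauses hold.

### 5.2 The Loop Formula Theorem

**Theorem 5.2 (Loop Formulas of Equality-Free Programs).** For every equality-free program $\Pi$, exactly one of the following holds.

1. On every finite domain, the completion and the cylindrical loop clauses define the stable models. In particular, the finite stable models are first-order definable without auxiliary predicates.
2. Every set of loop clauses that excludes all spurious models over $[n]$ has size $2^{\Omega(n)}$.

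To prove this, we take one spurious model and replace its elements by many copies, placed at random. A fixed loop clause cannot tell the copies of different elements apart. So it can do no more than a cylindrical one.

*Proof.* The two cases exclude each other. Suppose that the first fails. Then some spurious model $I$, over a domain $[d]$, satisfies all cylindrical loop clauses.

For a map $\eta:[n]\to[d]$, let $I_\eta=\{a:\eta(a)\in I\}$. If $\eta$ is onto, then $I_\eta$ is spurious, for the following reasons.

- It satisfies all rules and constraints, as $\Pi$ has no comparisons.
- Supporting rules can be lifted from $I$, as the head variables are distinct.
- The preimage of an unfounded set is unfounded.

Let $\eta$ be uniformly random. It is onto with probability at least $1/2$ for large $n$. It therefore suffices to show that $I_\eta$ violates any fixed loop clause $(U,a)$ with probability $2^{-\Omega(n)}$, where the constant does not depend on $(U,a)$.

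*Rich patterns.* Call a list of substitutions *disjoint* if they are injective, their ranges are pairwise disjoint, and these ranges avoid the elements of $a$. The *weight* of a pattern $\pi$ for $a$ is the greatest length of a disjoint list of substitutions $\theta$ for its variables with $\pi\theta\in U$. A pattern without variables has weight $\infty$ if it is in $U$, and weight 0 otherwise.

Let $v\geq1$ bound the number of variables and the number of body atoms of a rule. Put $\delta=1/(2vd^v)$. There are at most $P$ weights. So one of the intervals $[\delta^{i+1}n,\delta^in)$ with $1\le i\le P+1$ contains none of them. For this $i$, put $m=\delta^in$.

Call a pattern *rich* if its weight is at least $m$. Every pattern of weight at least $\delta m$ is rich. The atom $a$ itself is a rich pattern.

*A likely event.* Let $\pi$ be rich, and let $R$ be a rule of $\Pi$ whose head has the predicate of $\pi$. Rename variables apart and substitute the arguments of $\pi$ for the head variables of $R$. This gives a rule $R_\pi$ with head $\pi$ and at most $v$ variables.

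Independently of $\eta$, fix a disjoint list $\theta_1,\dots,\theta_{\lceil m\rceil}$ of substitutions for the variables of $R_\pi$, with all $\pi\theta_j\in U$. Such a list exists because $\pi$ is rich and $v\lceil m\rceil+k\le n$.

For each substitution $\zeta$ of these variables into $[d]$, the events $\eta\circ\theta_j=\zeta$ are independent and have probability at least $d^{-v}$. There are only constantly many triples $(\pi,R,\zeta)$. By Chernoff's bound, with probability $1-2^{-\Omega(n)}$, each triple has at least $m/(2d^v)$ indices $j$ with $\eta\circ\theta_j=\zeta$.

*No violation in this event.* Assume that the event occurs and that $I_\eta$ violates $(U,a)$. Let $V$ be the set of all instances over $[d]$ of the patterns $\eta(\pi)$ with $\pi$ rich. Then $(V,\eta(a))$ is a cylindrical loop clause, and $\eta(a)\in I$. We show that $V$ is unfounded for $I$, which contradicts the choice of $I$.

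Take a ground rule over $[d]$ whose head is in $V$ and whose body is true in $I$. It has the form $\eta(R_\pi)\zeta$ with $\pi$ rich. For at least $m/(2d^v)$ indices $j$, the rule $R_\pi\theta_j$ has its head in $U$ and a body that is true in $I_\eta$.

As $U$ is unfounded, each of these rules has a positive body atom in $U$. One positive body atom $\beta$ of $R_\pi$ accounts for at least $\delta m$ of the indices. So $\beta$ is rich, and $\eta(\beta)\zeta\in V$. The given rule is therefore not external for $V$. ∎

We apply the theorem to a basic verification task. Let $\Pi^\circ$ extend $\Pi$ by

- a choice rule for a copy $p^*$ of each predicate $p$;
- for each rule $H\leftarrow B$, the constraint $\leftarrow B\land B^*\land \mathit{not}\ H^*$, where $B^*$ consists of the copies of the positive body atoms;
- the rules $\mathit{diff}\leftarrow p(\mathbf X)\land \mathit{not}\ p^*(\mathbf X)$, and the constraint $\leftarrow \mathit{not}\ \mathit{diff}$.

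This program asks for a stable model of $\Pi$ and a set that is closed under the applicable rules but misses a true atom. By Lemma 2.2, it has no stable model.

**Corollary 5.3.** Let $\Pi$ be an equality-free program whose finite stable models are not first-order definable. Then $\mathrm{lf}_{\Pi^\circ}(n)\geq2^{\Omega(n)}$, while $\mathrm{lm}_{\Pi^\circ}$ is polynomial.

*Proof.* Let $I$ be a spurious model of $\Pi$, with a non-empty unfounded set $W\subseteq I$. Interpreting the copies by $I\setminus W$ and adding $\mathit{diff}$ gives a model of $Comp_n(\Pi^\circ)$. It must violate a loop clause $(U,a)$ of the refutation.

Copies are supported by their choice rules, and $\mathit{diff}$ is supported by true atoms of $\Pi$. Hence the restriction of $U$ to the atoms of $\Pi$ contains an atom of $I$, and it is unfounded for $I$. So $s$ loop clauses in a refutation yield at most $Ns$ loop clauses of $\Pi$ that exclude all spurious models. Theorem 5.2 gives the lower bound.

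For the upper bound, derive $\lnot a\lor a^*\lor\lnot\ell_{a,j}$ for all atoms $a$ of $\Pi$ by induction on $j$, as in Lemma 3.1. In the step, the assumptions $\ell_{a,j+1}$ and $u_r$ propagate the body of $r$ and the copies of its positive atoms. The constraint for $r$ then gives $a^*$. For $j=N$ we obtain $\lnot a\lor a^*$, so all rules for $\mathit{diff}$ have false bodies. ∎

The corollary applies to program (3). An interpretation in which $t$ is the full relation is stable iff every vertex reaches every vertex by a non-empty path. This property of finite graphs is not first-order definable.

## 6 Conclusion

We summarise the results and their scope, and then turn to related and future work.

### 6.1 Contributions

For pure programs, Theorem 4.8 determines which triples of uniform functions occur as the costs of loop formulas, ordered completion and level mapping. The only conditions are the two inequalities of Lemma 3.1. This remains true when the program has no stable model even on infinite domains. For equality-free programs, Theorem 5.2 shows that the number of loop clauses needed is either $O(n^k)$ or exponential.

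The results concern resolution and the clause sets of Definition 2.3. The simulation by level mapping uses variables for the values of the levels. We do not claim it for difference-logic solvers [Niemelä 2008] that learn clauses only over comparisons. Remark 3.4 shows that small changes to a translation can matter.

### 6.2 Related Work

*Complexity gaps.* Riis [2001] proved that the translations of a first-order sentence without finite models have tree-like refutations of either polynomial or exponential size. The second case occurs iff the sentence has an infinite model. Dantchev and Riis [2003] obtained a gap between polynomial size and $2^{n^{\Omega(1)}}$ for general resolution on relativised sentences. They also showed that a built-in order destroys the gap.

The sets $\Phi_n$ are the translations of a single first-order sentence whose only built-in relation is equality. Theorem 4.7 therefore describes the general resolution sizes of such sentences completely. Up to a polynomial factor, they are exactly the uniform functions.

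*Techniques.* Random values for unused parts of a structure are due to Dantchev and Riis. Wide clauses that describe one object and are passed along pointers occur in Atserias and Müller [2020], together with a matching restriction argument. Their construction is the closest model for our simulator. The backward walk follows the game view of Pudlák [2000]. What we add is the supply of orderings, and the projection argument that recovers the size of a refutation of an arbitrary clause set.

Lemma 3.3 is close to the lower bound of Dantchev and Martin [2014] for the relativised least number principle. In our clauses the order axioms are not relativised, and a support edge forces both of its endpoints to be true. The rich patterns of Theorem 5.2 are sunflowers in the sense of Erdős and Rado [1960].

*Loop formulas.* Lifschitz and Razborov [2006] explain the worst-case growth of translations without new atoms under a complexity assumption. Theorem 5.2 is restricted to loop clauses, but is unconditional and applies to each equality-free program. First-order loop formulas were introduced by Chen et al. [2006], and Chen et al. [2011] give sufficient conditions for first-order definability on finite structures. Järvisalo and Oikarinen [2008] relate ASP tableaux to resolution and extended resolution.

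### 6.3 Future Work

The simulator uses inequality, and we do not know which costs occur for equality-free programs. We also do not know whether $\mathrm{lf}_\Pi$ is always a uniform function up to polynomial factors, since $LF_n(\Pi)$ has exponentially many clauses. On the practical side, it would be useful to test the additional axiom of Remark 3.4 in solvers based on ordered completion.
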